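# A Short Local Convergence Analysis of Two Bilevel Decomposition Algorithms

Claude

*Autonomous unpublished manuscript*

Bilevel decomposition algorithms solve a multidisciplinary design optimization (MDO) problem by means of one subproblem per discipline and a master problem. DeMiguel and Murray introduced two such algorithms, one with a quadratic penalty and one with an exact penalty smoothed by a barrier. We give a short proof of their equivalence and local convergence theorem for both algorithms at once. As in their work, the data are three times continuously differentiable, the minimizer is nondegenerate, and an exact penalty parameter must exceed a multiplier threshold. For each fixed large quadratic penalty or small barrier parameter, the subproblems and master problem are then nondegenerate. The master iteration converges locally and superlinearly if the subproblems are solved exactly and the line search constant is below $1/2$. After a rescaling, the analysis rests on one system of equations, one identity, and the implicit function theorem.

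**Key words.** Bilevel decomposition, penalty and barrier functions, nondegeneracy, superlinear convergence, multidisciplinary design optimization.

## 1 Introduction

In an MDO problem, several disciplines share a few design variables and control the others separately. A bilevel decomposition algorithm leaves the shared variables to a master problem and lets each discipline optimize its own.

Tammer [14] and DeMiguel and Nogales [7] obtained superlinear convergence for such algorithms when the active constraint gradients with respect to the local variables alone are independent. Without this strong assumption, the subproblems may be infeasible arbitrarily near a minimizer. Braun's collaborative optimization [3] restores feasibility by copying the shared variables, but it is degenerate and can fail on simple examples [1].

DeMiguel and Murray [6] overcame both difficulties with Inexact Penalty Decomposition (IPD) and Exact Penalty Decomposition (EPD). Their main result consists of Theorems 4.10–4.12 and 5.9–5.11 of [6]. The proof follows each algorithm through three reformulations. It uses sixteen intermediate results and imports the penalty, barrier and sensitivity theorems of Fiacco and McCormick [9]. Later work, such as that of Lou, Luo, Wächter and Wei [10], analyzes other formulations, and we know of no simpler proof for IPD and EPD.

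In this paper, we prove the result with no intermediate optimization problems and none of those imported theorems. Three observations suffice.

1. After a rescaling, IPD and EPD have the same optimality system, which is smooth in a parameter $\epsilon$ even at $\epsilon=0$.
2. One identity for the linearized system yields the trajectory of minimizers, the smoothness of the subproblem solutions, and the Hessian of the master objective.
3. A substitution involving $\sqrt\epsilon$ gives the second order conditions for all the subproblems and the master problem together, by continuity.

The ingredients have precedents. Applying the implicit function theorem to primal-dual equations at parameter zero is the method of [9], and Lemma 4.2 reproves a case of Fiacco's sensitivity theorem [8]. Penalties scaled as $\epsilon\varphi(\cdot/\epsilon)$ are studied in [2]. De Marchi and Themelis [5] also treat an exact penalty and a barrier as one smooth term. The square root substitution resembles Saunders's form of regularization [13]. Our contribution is to combine these devices into a single argument.

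Two printed statements in [6] need repair. The line search must be the usual Armijo rule with constant below $1/2$ (Section 3.2), and the dependence of the threshold in their Theorem 5.10 must be specified (Section 4.4). No assumption on the MDO problem is added.

Sections 2 and 3 state the problem and the algorithms. Section 4 contains the new proof, and Section 5 deduces the convergence rates. The appendices recall the optimality conditions and prove the standard facts about solvers that [6] cites.

## 2 Problem Statement

We consider the problem

$$
\min_{x,y_1,\dots,y_N}\ \sum_{i=1}^N F_i(x,y_i)\qquad\text{s.t.}\quad c_i(x,y_i)\ge0,\quad i=1:N, \tag{1}
$$

with global variables $x\in\mathbb R^n$ and local variables $y_i\in\mathbb R^{n_i}$. The functions $F_i$ and the vector functions $c_i$ are $C^3$ on an open set containing all points considered.

A minimizer is *nondegenerate* if it is a KKT point satisfying the linear independence constraint qualification (LICQ), strict complementarity (SCS), and the second order sufficient conditions (SOSC). Appendix A defines these terms.

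## 3 Decomposition Algorithms

### 3.1 Problem Formulation

Each system receives a copy $x_i$ of the global variables, which is drawn toward a target $z$. With $e$ the vector of ones, the $i$th subproblems of IPD and EPD are, respectively,

$$
\min_{x_i,y_i}\ F_i(x_i,y_i)+\gamma\|x_i-z\|^2\qquad\text{s.t.}\quad c_i(x_i,y_i)\ge0, \tag{2}
$$

$$
\begin{aligned}
\min_{x_i,y_i,s_i,t_i}\ & F_i(x_i,y_i)+\gamma e^T(s_i+t_i)-\mu\sum_{j=1}^n(\log s_{ij}+\log t_{ij})\\
\text{s.t.}\quad & c_i(x_i,y_i)\ge0,\qquad x_i+s_i-t_i=z.
\end{aligned} \tag{3}
$$

IPD lets $\gamma\to\infty$, whereas EPD fixes $\gamma$ and lets $\mu\to0$. If $F_i^*(z)$ is the value of the $i$th subproblem at a local minimizer, the master problem is

$$
\min_z\ F^*(z)=\sum_{i=1}^N F_i^*(z). \tag{4}
$$

Since a subproblem may have several local minimizers, we use the solution concept of [6].

**Definition 3.1** A *semi-local minimizer* $X$ consists of a target $z$ and one local minimizer of each subproblem at $z$. It is a *(strict) local minimizer of the decomposed problem* if it (strictly) minimizes the sum of the subproblem objectives among nearby semi-local minimizers. We call $X$ *regular* if its subproblem minimizers are nondegenerate.

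### 3.2 Algorithm Statement

For fixed $\gamma$ and $\mu$, the master problem is solved by the BFGS method from a point $z_0$ and a positive definite matrix $B_0$. Iteration $k$ sets $\Delta_k=-B_k^{-1}\nabla F^*(z_k)$ and takes the first $\alpha$ in $1,\frac12,\frac14,\dots$ with

$$
F^*(z_k+\alpha\Delta_k)-F^*(z_k)\le\sigma\alpha\nabla F^*(z_k)^T\Delta_k .
$$

With $p=\alpha\Delta_k$ and $g=\nabla F^*(z_k+p)-\nabla F^*(z_k)$, it then sets

$$
z_{k+1}=z_k+p,\qquad B_{k+1}=B_k-\frac{B_kpp^TB_k}{p^TB_kp}+\frac{gg^T}{g^Tp}.
$$

Figures 1 and 2 of [6] omit $\alpha$ from the right side of the test and allow any $\sigma\in(0,1)$. We restore $\alpha$ and require $\sigma\in(0,1/2)$. Remark B.3 shows that superlinear convergence can fail for every $\sigma\in[1/2,1)$.

The subproblems are solved by sequential quadratic programming (SQP) in IPD and by a primal-dual interior-point method in EPD. As in the analysis of [6], the master iteration receives exact subproblem solutions.

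## 4 Mathematical Equivalence and Nondegeneracy

In this section we put both algorithms in a common form and linearize its optimality conditions. We then prove the equivalence with (1) in both directions.

### 4.1 Notation and preliminaries

Write $w_i=(x_i,y_i)$ and $x_i=E_iw_i$. Let $J_i$ be the Jacobian of the active components of $c_i$ at $w_i$. Let $H_i$ be the Hessian of $F_i-\lambda_i^Tc_i$ there. The gradients with respect to $(w,z)$ of the active constraints and of the functions $x_i-z$ are independent exactly when

$$
J_i^Tl_i=E_i^T\eta_i\ \ (i=1:N),\quad \sum_i\eta_i=0\qquad\Longrightarrow\qquad l=0,\ \eta=0. \tag{5}
$$

We use two elementary continuity facts.

**(C1)** *If $G_k\xi_k=b_k$, $b_k\to b$, and $G_k\to G$ with $G$ of full column rank, then $\xi_k\to(G^TG)^{-1}G^Tb$.* This follows from the normal equations. It shows that multipliers converge when KKT points converge to a point with independent active gradients, since the multipliers of constraints inactive at the limit are eventually zero.

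**(C2)** *If $\bar Q$ is positive definite on $\ker\bar G$, there is $\kappa>0$ such that $\xi^TQ\xi\ge\kappa\|\xi\|^2$ on $\ker G$ for all $(Q,G)$ near $(\bar Q,\bar G)$.* Otherwise a limit of violating unit vectors would lie in $\ker\bar G$ and satisfy $\xi^T\bar Q\xi\le0$.

### 4.2 Rescaling the subproblems

Define a parameter $\epsilon$, variables $u_i$, a matrix $A$ and a function $\varphi$ as follows.

| | $\epsilon$ | $u_i$ | $A$ | $\varphi(u)$ |
|---|---|---|---|---|
| IPD | $1/\gamma$ | $(x_i-z)/\epsilon$ | $I$ | $u^Tu$ |
| EPD | $\mu$ | $(s_i,t_i)/\epsilon$ | $(-I\ \ I)$ | $\gamma e^Tu-\sum_j\log u_j$ |

In both cases $A$ has full row rank, $\nabla^2\varphi$ is positive definite, and the subproblem becomes

$$
\min_{w_i,u_i}\ F_i(w_i)+\epsilon\varphi(u_i)\qquad\text{s.t.}\quad c_i(w_i)\ge0,\quad x_i-z=\epsilon Au_i. \tag{6}
$$

For EPD we have only scaled variables and dropped the constant $-2n\epsilon\log\epsilon$. For IPD the new equality merely defines $u_i$. Local minimizers and nondegeneracy are therefore unaffected. Since $A$ has full row rank, LICQ for (6) says that $J_i$ has full row rank.

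For $\epsilon>0$, the KKT conditions of (6) are (7a)–(7d) below. We append (7e), which will express stationarity of the master problem.

$$
\begin{aligned}
\nabla F_i(w_i)-\nabla c_i(w_i)^T\lambda_i+E_i^T\nu_i&=0, &&\text{(7a)}\\
\min\{\lambda_i,c_i(w_i)\}&=0, &&\text{(7b)}\\
\nabla\varphi(u_i)-A^T\nu_i&=0, &&\text{(7c)}\\
x_i-z-\epsilon Au_i&=0, &&\text{(7d)}\\
\textstyle\sum_i\nu_i&=0. &&\text{(7e)}
\end{aligned}
$$

The minimum is componentwise, and a factor $\epsilon$ has been cancelled in (7c). That equation is equivalent to $u_i=U(\nu_i)$, where, with componentwise reciprocals,

$$
U(\nu)=\frac\nu2\quad\text{(IPD)},\qquad U(\nu)=\Big(\frac1{\gamma e+\nu},\frac1{\gamma e-\nu}\Big)\ \text{ for }\|\nu\|_\infty<\gamma\quad\text{(EPD)}.
$$

System (7) also makes sense at $\epsilon=0$, where it describes the MDO problem.

**Lemma 4.1** *Let $w_i=(x,y_i)$ for all $i$.*

1. *Equations (7a), (7b), (7e) hold iff $(x,y,\lambda)$ is a KKT point of (1) and $\nu_i=-\nabla_x(F_i-\lambda_i^Tc_i)(w_i)$.*
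2. *Condition (5) is LICQ for (1).*
3. *Under SCS, the SOSC for (1) say that $\sum_id_i^TH_id_i>0$ for all nonzero $(d,\zeta)$ with $J_id_i=0$ and $E_id_i=\zeta$ for all $i$.*

**Proof:** The $x$-rows of (7a) determine $\nu_i$. Then (7e) and the $y$-rows of (7a) state that the Lagrangian of (1) is stationary. Eliminating $\eta_i$ in the same way proves Part 2. In Part 3, the vectors $d_i=(\zeta,\tau_i)$ describe exactly the tangent vectors $(\zeta,\tau_1,\dots,\tau_N)$ of (1), and the sum is the Hessian form of its Lagrangian. ∎

### 4.3 Decomposition

Near a solution satisfying SCS, (7b) says that the active constraints and the inactive multipliers vanish. Hence (7) is a $C^2$ system in all its variables and $\epsilon$. Nearby solutions keep the same active set and satisfy SCS.

Fix $\epsilon\ge0$, and let $d_i,v_i,l_i,\eta_i,\zeta$ be variations of $w_i$, $u_i$, the active part of $\lambda_i$, $\nu_i$, and $z$. With $D_i=\nabla^2\varphi(u_i)$, the linearization of (7a)–(7d) is

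$$
H_id_i-J_i^Tl_i+E_i^T\eta_i=0,\qquad D_iv_i=A^T\eta_i, \tag{8}
$$

$$
J_id_i=0,\qquad E_id_i-\zeta=\epsilon Av_i. \tag{9}
$$

Multiply the two equations in (8) by $d_i^T$ and $\epsilon v_i^T$, add, and use (9). This gives the identity

$$
q_i:=d_i^TH_id_i+\epsilon\,v_i^TD_iv_i=-\zeta^T\eta_i. \tag{10}
$$

The form $q_i$ is the Hessian form of the Lagrangian of (6). Thus the SOSC for (6) say that $q_i>0$ for every nonzero $(d_i,v_i)$ satisfying (9) with $\zeta=0$.

The next lemma uses (10) to differentiate the subproblem value twice.

**Lemma 4.2** *Fix $\epsilon>0$ and a nondegenerate minimizer of (6) at $\bar z$. For $z$ near $\bar z$, problem (6) has exactly one local minimizer near the given one. It is nondegenerate, and it and its multipliers are $C^2$ in $z$. Its value $F_i^*$ is $C^3$, with*

$$
\nabla F_i^*=-\nu_i,\qquad \zeta^T\nabla^2F_i^*\,\zeta=q_i,
$$

*where $q_i$ is evaluated at the derivative $(d_i,v_i)$ of the minimizer in the direction $\zeta$. This derivative satisfies (9).*

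**Proof:** Suppose (8) and (9) hold with $\zeta=0$. Then $q_i=0$ by (10), so $d_i=0$ and $v_i=0$ by the SOSC. Now (8) gives $\eta_i=0$ and $l_i=0$, because $A$ and $J_i$ have full row rank. The implicit function theorem therefore provides a locally unique $C^2$ solution of (7a)–(7d) as a function of $z$.

LICQ and SCS persist along this solution, and so do the SOSC by (C2). It thus consists of nondegenerate minimizers. Any local minimizer close enough to the given one satisfies LICQ, so it is a KKT point. Its multipliers are close by (C1), so it lies on the same solution branch.

By (7a), (7c) and (9), the derivative of $F_i^*$ in the direction $\zeta$ is

$$
\nabla F_i^Td_i+\epsilon\nabla\varphi^Tv_i=-\nu_i^T(E_id_i-\epsilon Av_i)=-\nu_i^T\zeta .
$$

So $\nabla F_i^*=-\nu_i$, which is $C^2$. Differentiating again gives $\zeta^T\nabla^2F_i^*\zeta=-\zeta^T\eta_i=q_i$. ∎

Consequently, near a regular semi-local minimizer, the semi-local minimizers are parametrized by $z$ and have total objective $F^*(z)$, where $\nabla F^*=-\sum_i\nu_i$. There, local minimizers of the decomposed problem correspond exactly to local minimizers of $F^*$. In particular, **every regular local minimizer solves (7)**.

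### 4.4 The equivalence theorems

The first theorem passes from the MDO problem to the decomposed problem. It contains Theorems 4.10 and 5.9 of [6], and Parts 1 and 3 of their Theorems 4.12 and 5.11.

**Theorem 4.3** *Let $(x^*,y^*)$ be a nondegenerate minimizer of (1) with multipliers $\lambda^*$, and put $\nu_i^*=-\nabla_x(F_i-\lambda_i^{*T}c_i)(x^*,y_i^*)$. For EPD, fix $\gamma>\max_i\|\nu_i^*\|_\infty$. Let $X^*$ be the point with $x_i=z=x^*$, $y_i=y_i^*$ and, for EPD, $s_i=t_i=0$.*

*There exist $\epsilon_0,\kappa>0$ and a $C^2$ trajectory $X(\epsilon)=X^*+O(\epsilon)$ such that, for each $\epsilon\in(0,\epsilon_0)$:*

1. *$X(\epsilon)$ is a regular strict local minimizer of the decomposed problem, and some neighborhood of it contains no other local minimizer.*
2. *For $z$ near $z(\epsilon)$, each subproblem has a locally unique minimizer, which is nondegenerate and $C^2$ in $z$.*
3. *The resulting master objective is $C^3$, with $\nabla F^*(z(\epsilon))=0$ and $\nabla^2F^*(z(\epsilon))\succeq\kappa I$.*

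**Proof:** *The trajectory.* By Lemma 4.1, system (7) at $\epsilon=0$ is solved by $w_i=(x^*,y_i^*)$, $z=x^*$, $\lambda^*$, $\nu^*$ and $u_i=U(\nu_i^*)$. A null vector of its Jacobian satisfies (8), (9) and $\sum_i\eta_i=0$. Summing (10) over $i$ gives $\sum_id_i^TH_id_i=0$, so $d=0$ and $\zeta=0$ by Lemma 4.1. Then (5) gives $l=0$ and $\eta=0$, and (8) gives $v=0$.

The implicit function theorem now yields a locally unique $C^2$ solution of (7) for $\epsilon$ near zero. For $\epsilon>0$, undoing the rescaling gives $X(\epsilon)=X^*+O(\epsilon)$.

*The curvature.* Along this solution, substitute $a_i=\sqrt\epsilon\,v_i$. The form $\sum_iq_i$ and the constraints (9) become

$$
\sum_i\big(d_i^TH_id_i+a_i^TD_ia_i\big),\qquad J_id_i=0,\quad E_id_i-\zeta=\sqrt\epsilon\,Aa_i .
$$

All coefficients are continuous at $\epsilon=0$. There the constraints do not involve $a$, and the form is positive definite on their solutions $(d,a,\zeta)$, by Lemma 4.1 and because $D_i\succ0$. So (C2) provides $\kappa>0$ such that, for all small $\epsilon>0$,

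$$
\sum_iq_i\ \ge\ \kappa\big(\|\zeta\|^2+\|d\|^2+\epsilon\|v\|^2\big)\qquad\text{whenever (9) holds for all } i. \tag{11}
$$

*The conclusions.* Taking $\zeta=0$ and a single nonzero block $(d_i,v_i)$ in (11) gives the SOSC for the $i$th subproblem. SCS and the full row rank of $J_i$ persist from $\epsilon=0$. Thus $X(\epsilon)$ is regular, and Lemma 4.2 gives Part 2.

The same lemma shows that $F^*$ is $C^3$. At $z(\epsilon)$ it gives $\nabla F^*=0$ by (7e), and $\zeta^T\nabla^2F^*\zeta=\sum_iq_i\ge\kappa\|\zeta\|^2$ by (11). This is Part 3. Hence $z(\epsilon)$ is a strict local minimizer and an isolated stationary point of $F^*$, which gives Part 1. ∎

The second theorem is the converse, and contains Theorems 4.11 and 5.10 of [6]. In the latter, the threshold $M$ for $\gamma$ is introduced after $\gamma$ has been fixed, so the literal statement holds vacuously with $M=\gamma$. We prove it with a threshold that depends only on the limit point.

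**Theorem 4.4** *Let (5) hold at $\bar w=(\bar w_1,\dots,\bar w_N)$. There is a number $M$, depending only on $\bar w$ and the data of (1), with the following property. For EPD, fix any $\gamma>M$. Let $X^k$ be regular local minimizers of the decomposed problem for parameters $\epsilon_k\to0$, and let $\bar X$ be a limit point whose $w$-part is $\bar w$. Then $\bar x_i=\bar z$ for all $i$, and $(\bar z,\bar y)$ is a KKT point of (1) satisfying LICQ. For EPD, also $\bar s_i=\bar t_i=0$.*

**Proof:** At $\bar w$, set the inactive multipliers to zero and regard (7a) and (7e) as linear equations in the remaining multipliers. By (5), they have a unique least squares solution $(\bar\lambda,\bar\nu)$. Put $M=\max_i\|\bar\nu_i\|_\infty$.

Pass to a subsequence with $X^k\to\bar X$. Each $X^k$ solves (7), so $(\lambda^k,\nu^k)\to(\bar\lambda,\bar\nu)$ by (C1). Since $\bar\nu_i$ lies in the domain of $U$, we get $u_i^k=U(\nu_i^k)\to U(\bar\nu_i)$. Thus $\epsilon_ku_i^k\to0$, which gives $\bar x_i=\bar z$ and, for EPD, $\bar s_i=\bar t_i=0$. The limit solves (7) with $\epsilon=0$, and Lemma 4.1 completes the proof. ∎

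**Remark 4.5** The trajectory is also unique in a neighborhood independent of $\epsilon$. Suppose regular local minimizers $X^k$ tend to $X^*$ as $\epsilon_k\to0$. The last proof, with $\bar\nu=\nu^*$, shows that their multipliers and rescaled variables converge to the solution of (7) used in Theorem 4.3. By the uniqueness in the implicit function theorem, $X^k=X(\epsilon_k)$ for large $k$.

## 5 Local Convergence

The rates now follow from the standard behavior of the solvers on smooth nondegenerate problems. The next theorem gives the remaining Parts 2 and 4 of Theorems 4.12 and 5.11 of [6].

**Theorem 5.1** *Under the assumptions of Theorem 4.3, fix $\epsilon\in(0,\epsilon_0)$, $\sigma\in(0,1/2)$ and $B_0\succ0$.*

1. *If $z_0$ is close enough to $z(\epsilon)$, all trial points of the BFGS method stay where Theorem 4.3 defines $F^*$. The iterates reach $z(\epsilon)$ or converge to it Q-superlinearly.*
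2. *For each $z$ near $z(\epsilon)$, the SQP and interior-point methods of Appendix B converge locally and Q-quadratically to the subproblem minimizer and its multipliers.*

**Proof:** Part 1 is Lemma B.1 applied to Part 3 of Theorem 4.3. Part 2 is Lemma B.2 applied to Part 2 of that theorem. ∎

As in [6], the neighborhoods may depend on $\epsilon$. That paper does not specify the internals of its subproblem solvers. It verifies nondegeneracy and then appeals to their standard theory. Appendix B treats the Newton versions, and Theorem 4.3 supplies the same hypothesis for any other version.

## 6 Conclusion

IPD and EPD are two instances of the rescaled subproblem (6). Near a nondegenerate minimizer of a $C^3$ problem, identity (10) and inequality (11) account for their local theory, for any number of systems. The argument also gives an $O(\epsilon)$ error bound and a lower bound on the master Hessian at $z(\epsilon)$ that is independent of $\epsilon$.

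## A Optimality Conditions

Consider $\min f(w)$ subject to $c(w)\ge0$ and $h(w)=0$, with Lagrangian $L=f-\lambda^Tc+\nu^Th$. A *KKT point* satisfies $\nabla_wL=0$, $h=0$ and $\min\{\lambda,c\}=0$.

- *LICQ* means that the gradients of the equality and active inequality constraints are independent.
- *SCS* means that $\lambda_j>0$ for every active inequality.
- Under SCS, the *SOSC* mean that $\nabla_{ww}^2L$ is positive definite on the *tangent vectors*, that is, the vectors orthogonal to those gradients.

We use two textbook facts [11, Chapter 12]. A local minimizer satisfying LICQ is a KKT point. A KKT point satisfying SCS and the SOSC is a strict local minimizer.

## B Convergence of the Solvers

Nothing in this appendix is specific to decomposition. The first lemma is the argument of Byrd and Nocedal [4], arranged so that all trial points remain local.

**Lemma B.1** *Let $f$ be $C^3$ near $\bar z$, with $\nabla f(\bar z)=0$ and $\nabla^2f(\bar z)\succ0$. Fix $B_0\succ0$, $\sigma\in(0,1/2)$ and a neighborhood of $\bar z$. For $z_0$ close enough to $\bar z$, the method of Section 3.2 applied to $f$ keeps all trial points in that neighborhood. It reaches $\bar z$ or converges to it Q-superlinearly.*

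**Proof:** By affine invariance, assume $\bar z=0$, $f(0)=0$ and $\nabla^2f(0)=I$. Work in a small ball on which $\frac12I\preceq\nabla^2f\preceq2I$, so that $\frac14\|z\|^2\le f(z)\le\|z\|^2$. Put $\psi(B)=\operatorname{tr}B-\log\det B$. The set $\mathcal B=\{B\succ0:\psi(B)\le\psi(B_0)+1\}$ is compact. Let $\beta>0$ bound its eigenvalues from below. All constants below depend only on $f$, $\sigma$ and $\mathcal B$.

Suppose $B_k\in\mathcal B$ and $z_k\neq0$ is small. Then $\Delta_k=O(\|z_k\|)$, so the trial points lie in the ball. By Taylor's theorem, every $\alpha\le\min\{1,(1-\sigma)\beta\}$ passes the test, so the step length is bounded away from zero. Also, $-\nabla f(z_k)^T\Delta_k$ is at least a constant multiple of $f(z_k)$. Hence $f(z_{k+1})\le\theta f(z_k)$ for a constant $\theta<1$.

Moreover, $g=p+O(\|z_k\|\|p\|)$, so $g^Tp>0$ and $B_{k+1}\succ0$. Put $b_k=p^TB_kp/\|p\|^2$. Taking the trace of the update and using $\det B_{k+1}=\det B_k\cdot g^Tp/p^TB_kp$, we obtain

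$$
\psi(B_{k+1})=\psi(B_k)-\omega_k+O(\|z_k\|),\qquad
\omega_k=(b_k-1-\log b_k)+\frac{\|(B_k-b_kI)p\|^2}{b_k\|p\|^2}\ge0 .
$$

While the matrices remain in $\mathcal B$, we have $\|z_k\|\le2\theta^{k/2}\|z_0\|$. The error terms therefore sum to $O(\|z_0\|)$, which is below one for small $z_0$. By induction, $B_k\in\mathcal B$ for all $k$, and $\sum_k\omega_k<\infty$.

It follows that $b_k\to1$ and $(B_k-I)\Delta_k=o(\|\Delta_k\|)$. Since $B_k\Delta_k=-z_k+O(\|z_k\|^2)$, we get $\Delta_k=-z_k+o(\|z_k\|)$. Thus

$$
\frac{f(z_k+\Delta_k)-f(z_k)}{\nabla f(z_k)^T\Delta_k}\to\frac12>\sigma .
$$

The unit step is eventually accepted, and $z_{k+1}=o(\|z_k\|)$. ∎

The second lemma is classical; see Robinson [12] and Yamashita and Yabe [15]. It concerns two methods for the problem of Appendix A.

The *SQP method* minimizes $\nabla f^Td+\frac12d^T\nabla^2_{ww}L\,d$ subject to the linearized constraints. It moves to the KKT point of this quadratic program nearest the current primal-dual iterate.

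The *interior-point method* has iterates $\xi=(w,r,\lambda,\nu)$ with $r,\lambda>0$. Let $R(\xi)=(\nabla_wL,\ h,\ c-r,\ (\lambda_jr_j)_j)$. The method computes the Newton step $\Delta$ for $R=(0,0,0,\rho e)$, where $0\le\rho=O(\|R\|^2)$. Its step length is $\min\{1,\tau\alpha_{\max}\}$, where $0<1-\tau=O(\|R\|)$ and $\alpha_{\max}$ is the longest step keeping $r,\lambda\ge0$.

**Lemma B.2** *For $C^3$ data, both methods converge Q-quadratically in the primal-dual variables when started close enough to a nondegenerate KKT point.*

**Proof:** Consider the equations stating that $\nabla_wL$, $h$, the active constraints and the inactive multipliers vanish. Their Jacobian at the solution is nonsingular. Indeed, the primal part of a null vector is tangent and makes the Hessian form zero, so it vanishes by the SOSC. The multiplier part then vanishes by LICQ.

By SCS, the Newton iterate for these equations is a KKT point of the quadratic program. Any KKT point at least as near has the same active set, so it equals the Newton iterate. Thus SQP is locally Newton's method and converges quadratically.

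By SCS, $R'$ is also nonsingular at the solution. If $\delta$ is the current error, then $\Delta=O(\delta)$ and $\xi+\Delta$ has error $O(\delta^2)$. The linearized complementarity equations give

$$
\Delta\lambda_j/\lambda_j+\Delta r_j/r_j\ge-1 .
$$

One of these two ratios is $O(\delta)$ by SCS, so both are at least $-1-O(\delta)$. The step length is therefore $1-O(\delta)$, and the new error is $O(\delta^2)$. ∎

The logarithms in (3) may also be treated in primal-dual form, by adding equations $s_{ij}\pi_{ij}=\mu$ and likewise for $t_i$. The proof is unchanged, because eliminating the new variables recovers the same Jacobian at the solution.

**Remark B.3** The restriction $\sigma<1/2$ is necessary. Apply IPD with $\gamma>1$ to one unconstrained system with $F_1(x)=x^2-x^3$, near $x^*=0$. The master objective $f$ has $f''(0)=2\gamma/(1+\gamma)\in(1,2)$ and $f'''(0)<0$.

Let $\sigma\ge1/2$, $B_0=1$, and let $z_0>0$ be small. The first unit step is rejected, and $0<z_1<z_0$. Thereafter BFGS is the secant method. If $0<z_k<z_{k-1}$, the error formulas for the secant method and the trapezoidal rule give

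$$
f(z_k+\Delta_k)-f(z_k)-\tfrac12f'(z_k)\Delta_k=(1+o(1))\,|f'''(0)|\,z_k^2\Big(\frac{z_{k-1}}4-\frac{z_k}{12}\Big)>0,
$$

where $o(1)$ tends to zero with $z_{k-1}$. So the unit step is always rejected, and $(\frac12+o(1))z_k\le z_{k+1}<z_k$. The convergence is not superlinear.
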